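\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nH}[1]{\lVert #1\rVert_{\cH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bfseries The detection floor for information leakage:\\ auditing one model is as hard as scoring them all}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An auditor without fresh data must judge a reported performance figure from the evaluation set that may have leaked. Jacobs showed that predictions and outcomes alone cannot expose a calibrated leak, so outside knowledge is needed. We determine how much any such knowledge can help. The auditor sees the model and all the evaluation data, and knows an arbitrary set of distributions containing the truth. The model comes from an arbitrary class closed under reversal of its predictions. For binary outcomes with a known covariate distribution, and more generally for densities bounded in $L^2$, we prove that the largest inflation that can be hidden from every test is the minimax error of estimating the performance of \emph{all} models in the class simultaneously. The equivalence holds up to constants and a squared-logarithmic factor in sample size, and involves no dimension or complexity parameter. With only $k$ times the sample size, the two quantities are related by the exponent $k/(k+2)$. This exponent is optimal for every $k$, and one logarithmic factor is necessary. Three cases illustrate the floor. Without a prior, no audit is asymptotically better in the worst case than a coin toss. A ceiling on performance gives no protection below the ceiling. A structural prior lowers the floor to its own learning rate and no further.
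\end{abstract}

\section{Introduction}

Leakage lets a model benefit during evaluation from information it will not have in use \cite{kaufman}. It has been documented in hundreds of studies, and a common form is that the evaluation outcomes influence the model being evaluated \cite{kapoor}. A new cohort would settle whether a reported figure is real, but a reviewer seldom has one.

Jacobs \cite{jacobs} asked what can be done without it. That paper shows that a calibrated leak has the same law of predictions and outcomes as some honest predictor. Detection therefore needs outside knowledge, which it supplies as a ceiling on discrimination. It also measures a detection floor on one cohort and argues that, in general, leaks below the floor are too small to matter. It leaves open what determines the floor, which knowledge lowers it, and whether access to the model and the covariates would remove it.

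Earlier limits concern particular settings. Closest to ours, Gastpar, Nachum, Shafer and Weinberger \cite{gastpar} show that in noiseless classification, when the target cannot be learned, true error cannot be estimated from the model and the sample. Related failures of generalization bounds appear in \cite{nagarajan,bartlett}. Hopkins, Kane, Lovett and Mahajan \cite{hopkins} introduce ``intermediate'' estimators, which may abstain on a data-dependent set of models, and relate them to learning and density estimation. An audit is essentially such an estimator. There are also hardness results for certifying a performance ceiling \cite{muller}, testing conditional independence \cite{shah}, detecting benchmark contamination with matched controls \cite{shihab}, and identifying temporal leakage from scores \cite{zhang}. We know of no earlier characterization of the floor for a general prior and model class.

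We therefore ask: \emph{given what the auditor knows, how much inflation can escape every test?} One audit is always available: estimate the true performance of every possible model and compare the report with the estimate. This looks wasteful, since the auditor has only one model to judge and may reject it whenever it looks tailored to the data. We prove that it is essentially optimal.

\paragraph{Contributions.}
(i) An impossibility theorem for arbitrary bounded priors and model classes: if simultaneous estimation is hard, some leak produces comparable inflation and has exactly the distribution of an honest submission (Section~\ref{sec:impossible}).
(ii) A matching audit, and hence a characterization of the detection floor (Section~\ref{sec:catch}).
(iii) The floor under no prior, a ceiling, and a structural prior (Section~\ref{sec:priors}).
(iv) An example showing that the exponents are optimal and a logarithmic loss is unavoidable (Section~\ref{sec:sharp}).

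\section{Framework}
\label{sec:framework}

\paragraph{Setup.}
The evaluation set $D=(Z_1,\dots,Z_n)$ consists of independent records with law $P$ on a standard Borel space, typically $Z=(X,y)$. Its empirical law is $P_n$. We identify a model with its score $h(Z)\in[0,1]$, larger being better, and write $Ph=\int h\,dP$. The reported performance is $P_nh$, the true performance is $Ph$, and the \emph{inflation} is
\[
\Delta=P_nh-Ph .
\]
Models come from a countable class $\cH$ closed under the reversal $h\mapsto1-h$. Put $\nH{P-P'}=\sup_{h\in\cH}|Ph-P'h|$. By reversal, the absolute value can be dropped.

For accuracy, reversal swaps the predicted classes. The measures of \cite{jacobs} fit as well. Given the base rate, the net benefit of acting on a set $A$ at threshold $\tau$ is affine in $Ph$ for $h=\frac12+(\mathbf 1_A(X)-\frac12)(y-\tau)$. Given also the covariate law, concordance is affine in $Ph$ for $h=\frac12+y\,(u(X)-\frac12)$, where $u\in[0,1]$ is the population mid-rank of the prediction. Reversal then complements $A$ or reverses the ranking.

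\paragraph{Priors.}
As in \cite{jacobs}, a \emph{prior} means outside knowledge. We represent it by a set $\cP$ of laws known to contain $P$. It is \emph{$B$-bounded} if, for some probability measure $\nu$, every $P\in\cP$ has a density $\theta=dP/d\nu$ with $\|\theta\|_{L^2(\nu)}\le B$.

For binary outcomes with a known covariate law $Q$, \emph{every} prior is $\sqrt2$-bounded: take $\nu=Q\times\mathrm{Uniform}\{0,1\}$. No restriction is then placed on the set of possible risk functions $\mu(x)=\Prob(y=1\mid X=x)$.

\paragraph{Audits and invisible leaks.}
A \emph{scenario} is a random triple $(P,D,h)$ with $P\in\cP$, $h\in\cH$, and $D\sim P^n$ given $P$. It is \emph{honest} if $h$ is independent of $D$ given $P$. An honest model may thus be trained on any amount of external data.

An \emph{audit} flags a submission with probability $\varphi(D,h)$ and otherwise passes it. It has \emph{level} $\alpha$ if $\E_P\varphi(D,h)\le\alpha$ for every $P\in\cP$ and every fixed $h\in\cH$.

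A scenario is \emph{invisible} if $(D,h)$ has the same law as in some honest scenario. Every level-$\alpha$ audit flags an invisible scenario with probability at most $\alpha$. This includes audits that use only predictions and outcomes.

\paragraph{Two quantities.}
We compare the largest invisible inflation with the minimax error of scoring all models at once:
\[
\iota_n=\sup_{\text{invisible scenarios}}\E\Delta,
\qquad
r_n=\inf_{\hat R}\ \sup_{P\in\cP}\ \E_P\sup_{h\in\cH}|\hat R(h)-Ph| .
\]
Here $\hat R$ ranges over all estimators based on $n$ records. It may use the prior, so $r_n$ can be far smaller than the error of $P_n$.

\section{The impossibility result}
\label{sec:impossible}

Let $\Pi$ be a finitely supported distribution on $\cP$. Draw $P\sim\Pi$ and $D\sim P^n$, and let $P'$ be a fresh draw from the posterior given $D$. A \emph{posterior leak} submits a model $h_{P'}$ that depends only on $P'$. It uses the evaluation data and $\Pi$, but not the true law. Define
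\begin{equation}
b_n=\sup_\Pi\ \E\,\nH{P-\E[P'\mid P]} .
\label{eq:b}
\end{equation}
This is the largest average \emph{bias} of a posterior mean.

\begin{lemma}[Posterior leaks]
\label{lem:posterior}
Posterior leaks are invisible, and the supremum of their expected inflations is $b_n$. Moreover $b_n\le\iota_n\le2r_n$.
\end{lemma}

The lemma rests on the standard exchangeability of the truth and a posterior draw. A comparison of this kind underlies the noiseless result of \cite{gastpar}.

The difficulty is to bound $b_n$ from below. If $r_n$ is large, then for a suitable $\Pi$ some model performs very differently under $P$ and $P'$. But that model depends on both laws, so submitting it need not be invisible. We need a model that can be chosen from $P'$ alone. Our main theorem shows that one exists.

For a bounded prior, let $s_m^2=\inf_{\hat\theta}\sup_{P\in\cP}\E_P\|\hat\theta-\theta\|^2_{L^2(\nu)}$, where $\hat\theta$ uses $m\ge0$ records. Always $s_m\le B$.

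\begin{theorem}[Estimation error can be hidden as inflation]
\label{thm:main}
Let $\cP$ be $B$-bounded and $n\ge1$.
\begin{enumerate}
\item[(a)] For all integers $k\ge1$ and $m\ge0$,
\[
r_{m+kn}\le\frac{k+2}{2}\,\big(s_m^2\,b_n^{\,k}\big)^{1/(k+2)} .
\]
In particular $r_{kn}\le\frac{k+2}{2}B^{2/(k+2)}\iota_n^{\,k/(k+2)}$.
\item[(b)] Let $\kappa,\delta\in(0,1]$ and $L=\lceil2\log_2(5B/\delta)\rceil$. If $N\ge16L^2(n+2L)/\kappa$, then
\[
\frac{r_N-\delta}{1+\kappa}\ \le\ b_n\ \le\ \iota_n\ \le\ 2r_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), split the current estimation error into a part that is small for every model and a remainder proportional to a convex combination of centered scores. Small bias forces the remainder to be learnable in $L^2$ from $n$ further records. Repeat this $k$ times at finer scales.

For (b), average the posterior mean over random halves of the sample. The error of the average is nearly a polynomial of degree $L$ in the records. Integrating out a fraction of order $\kappa/L^2$ of the records turns that error into a bias, which is at most $b_n$. A polynomial of degree $L$ cannot lose much of its norm under so little smoothing. Full proofs are in Appendix~\ref{app:main}.
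\end{proof}

Classically, a posterior mean is unbiased only if it is exact \cite{bickel}; see \cite{noorbaloochi} for a quantitative form under squared error. Theorem~\ref{thm:main} is a worst-case quantitative form for every norm $\nH{\cdot}$.

\section{What an audit can catch}
\label{sec:catch}

\begin{proposition}[Comparison audit]
\label{prop:audit}
Suppose $\Prob_P(\sup_h|\hat R(h)-Ph|>\rho)\le\alpha/2$ for all $P\in\cP$, and put $t=\sqrt{\log(2/\alpha)/(2n)}$. The audit that flags when $P_nh-\hat R(h)>\rho+t$ has level $\alpha$. In every scenario, the probability that it passes a submission with $\Delta>2\rho+t$ is at most $\alpha/2$.
\end{proposition}

Define the \emph{detection floor} $f_n$ as the infimum of those $\epsilon\ge0$ for which some audit of level $0.05$ satisfies $\Prob(\text{pass},\,\Delta>\epsilon)\le0.05$ in every scenario.

\begin{theorem}[The detection floor]
\label{thm:floor}
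There is an absolute constant $C$ such that, for every $B$-bounded prior, every $n\ge2$ and every $N\ge Cn\log^3(Bn)$,
\[
\frac{r_N}{2}-\frac{5}{\sqrt n}\ \le\ f_n\ \le\ 80\,r_n+\frac{2}{\sqrt n}.
\]
\end{theorem}

Thus the floor tends to zero if and only if the performance of all models can be estimated consistently and simultaneously. If $r_n=n^{-\gamma+o(1)}$ with $0\le\gamma<\frac12$, then $\iota_n$ and $f_n$ are also $n^{-\gamma+o(1)}$.

\begin{remark}[Auditing a prediction vector]
When $\mu$ can be learned, a version of the audit needs only the triples $(X_i,\hat p_i,y_i)$. For the weighted net benefit of \cite{jacobs}, the reported value exceeds its expectation under fresh outcomes by $n^{-1}\sum_iw(\hat p_i)(y_i-\mu(X_i))$, where $w$ is determined by the threshold weighting. Suppose $0\le w\le1$, and replace $\mu(X_i)$ by a leave-one-out estimate $\hat\mu_{-i}(X_i)$. This gives a residual statistic of the type used in \cite{shah}. For all prediction vectors at once, the replacement costs at most $n^{-1}\sum_i|\hat\mu_{-i}(X_i)-\mu(X_i)|$. The bound therefore also covers predictions built from post-baseline features.
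\end{remark}

\section{Three kinds of prior}
\label{sec:priors}

Table~\ref{tab:priors} summarizes what different kinds of knowledge achieve. Proofs are in Appendix~\ref{app:examples}.

\begin{table}[ht]
\centering
\caption{Invisible inflation when the auditor sees both the model and the data.}
\label{tab:priors}
\vspace{0.2cm}
\begin{tabular}{@{}lll@{}}
\toprule
Prior & Models & $\iota_n$\\
\midrule
None & any class & $\asymp\sup_P\E\nH{P_n-P}$\\
Best accuracy at most $\frac12+c$ & all classifiers & $2c$ for every $n$\\
Risk constant on $d\le n$ equiprobable strata & all classifiers & $\asymp\sqrt{d/n}$\\
Risk $\beta$-H\"older on $[0,1]^d$, uniform covariates & all classifiers & $\asymp n^{-\beta/(2\beta+d)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{No prior}

Let $U_n=\sup_P\E_P\nH{P_n-P}$, the supremum being over all laws. This is the largest expected inflation available when nobody audits.

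\begin{proposition}[Prior-free audits]
\label{prop:free}
(a) If $\cP$ contains all laws and $n\ge2$, then $U_n/4\le\iota_n\le U_n$.

(b) Let $\cH$ be finite. Suppose that, for some $P_0$ and $c>0$, $\cP$ contains all laws with $|dP/dP_0-1|\le c$. There are invisible scenarios, with $dP/dP_0\to1$ uniformly as $n\to\infty$, that submit the most inflated model in $\cH$ with probability tending to one. In these scenarios, uniformly over $t$ and over audits of level $\alpha$,
\[
\Prob(\text{pass},\,\Delta>t)\ \ge\ (1-\alpha)\,\Prob(\nH{P_n-P}>t)-o(1).
\]
\end{proposition}

An auditor who ignores the submission and flags with probability $\alpha$ attains the bound in (b).

\subsection{A ceiling}

From now on in this section the covariate law $Q$ is known. ``All classifiers'' means the accuracy scores of a countable, $L^1(Q)$-dense set of binary classifiers, closed under reversal.

\begin{proposition}[A ceiling does not protect below itself]
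\label{prop:ceiling}
Let $Q$ be uniform on $[0,1]$, and let the classifiers be the finite unions of intervals with rational endpoints. Let $\cP$ contain exactly the laws whose best achievable accuracy is at most $\frac12+c$, where $0<c<\frac12$. Then $\iota_n=2r_n=2c$ for every $n$.
\end{proposition}

In the proof, the submission is distributed exactly as an honest, calibrated model that attains the ceiling. Its expected true accuracy is arbitrarily close to $\frac12-c$.

\subsection{A structural prior}

\begin{corollary}[The floor is the learning rate]
\label{cor:rate}
Let $\cH$ be all classifiers. Then $r_n$ is within a factor of two of the minimax $L^1(Q)$ error of estimating $\mu$. Suppose that this error and the minimax root mean squared $L^2(Q)$ error are both of order $\epsilon_n$, with $\epsilon_{2n}\asymp\epsilon_n$. Then $\iota_n\asymp\epsilon_n$, with no logarithmic loss.
\end{corollary}

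The last two rows of Table~\ref{tab:priors} follow from the standard minimax rates for $d$ proportions and for H\"older risk functions \cite{yang}.

\section{A logarithmic loss is intrinsic}
\label{sec:sharp}

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $k\ge1$ be an integer, $0<q\le\frac12$, and $\gamma=(32k\log(1/q))^{-1/2}$. For arbitrarily large $n$ there are a finite class $\cH$ and a prior with binary outcomes and known covariate law such that
\[
\iota_n\le\gamma\,q^{1+k/2},\qquad r_{kn}\ge\gamma\,q^{k/2}/50 .
\]
\end{proposition}

Letting $q\to0$ shows that the exponent $k/(k+2)$ in Theorem~\ref{thm:main}(a) cannot be increased for any $k$. Next fix $A\ge1$, take $q=1/(200A)$ and $\delta=\gamma q^{k/2}/100$, and let $k$ grow. Then $r_{kn}>A\iota_n+\delta$, while $k$ is of order $\log(1/\delta)$. So a general bound $r_N\le A\iota_n+\delta$ requires $N/n$ to be at least of order $\log(1/\delta)$.

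\section{Discussion}

\paragraph{Detectability and consequence.}
The two limits that \cite{jacobs} proposes to identify do not coincide in general, even with full access to the model and the data. With $d$ strata, the invisible inflation is of order $\sqrt d$ times the sampling error $n^{-1/2}$. Under a ceiling it can make a harmful model look optimal.

\paragraph{What a clean verdict means.}
Passing an audit gives, in the worst case, essentially the guarantee that would hold had the author been allowed to use the evaluation set openly. The additional precision of a held-out set comes from its having been held out, and that fact cannot be verified afterwards from the data and the model. It needs provenance or new outcomes.

\paragraph{Assessing a proposed prior.}
The value of any outside knowledge for detecting leakage reduces to a minimax estimation problem. Known lower bounds for that problem yield invisible leaks, and known estimators yield audits.

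\section{Limitations}

Theorem~\ref{thm:main}(b) loses a squared logarithm in sample size, while we prove only one logarithm necessary. That gap is open. The results are worst-case and ignore computation, so careless leaks may be much easier to catch. Our leaks use the evaluation set as a whole, and the floor may be lower for leaks that act independently on each record. If a class is not closed under reversal, the theorems apply after adding the reversals and then concern misreporting in either direction.

Boundedness cannot simply be dropped. Appendix~\ref{app:examples} gives priors with $\iota_n\le2^{-n}$ and $r_N$ arbitrarily close to $\frac14$ or larger, for any prescribed $N$.

\appendix
\section{Proofs of the main results}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
The triples $(P,P',D)$ and $(P',P,D)$ have the same law. Hence $(P',D,h_{P'})$ is honest and $(P,D,h_{P'})$ is invisible. In an honest scenario the reported and true performances have the same mean, so
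\[
\E\Delta=\E[(P'-P)h_{P'}]=\E[(P-P')h_P]=\E\big[(P-\E[P'\mid P])h_P\big].
\]
Optimizing each $h_P$, and then $\Pi$, gives \eqref{eq:b}.

For the upper bound, take an invisible scenario and an estimator $\hat R$ with worst-case risk $r$. The mean of $P_nh-\hat R(h)$ depends only on the law of $(D,h)$. Computed in the matching honest scenario, it is at most $r$. In the original scenario, $\E[\hat R(h)-Ph]\le r$. Adding gives $\E\Delta\le2r$.
\end{proof}

\paragraph{Reduction to a finitely supported $\Pi$.}
We use Fan's minimax theorem \cite{fan}: the minimum over a compact convex set and the supremum over a convex set commute for a function that is convex and lower semicontinuous in the first variable and concave in the second.

Estimators based on $N$ records may be taken to be families $(R_h)_{h\in\cH}$ in $L^\infty(\nu^N)$ with $0\le R_h\le1$. These form a convex set, compact in the product of the weak$^*$ topologies. The risk at $P$ is the supremum of the continuous affine maps $\sum_h\E_P[w_h(R_h-Ph)]$ over finite families of measurable functions with $\sum_h|w_h|\le1$. It is therefore convex and lower semicontinuous. So $r_N$ is the supremum of the Bayes risks over finitely supported $\Pi$.

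Fix such a $\Pi$, and let $\theta$ be the density of $P\sim\Pi$. Unmarked norms and inner products are those of $L^2(\nu)$. Let $K$ be the closed convex hull of $\{h-\frac12:h\in\cH\}$, a symmetric subset of the unit ball. Define
\[
\nH x=\sup_{u\in K}\ip ux\le\|x\| .
\]
This seminorm agrees with the earlier one on differences of densities. An estimate $g$ of $\theta$ gives $\hat R(h)=\frac12+\ip{h-\frac12}{g}$, whose uniform error is $\nH{g-\theta}$. It therefore suffices to construct $g$, using $\Pi$, with $\E\nH{g-\theta}$ at most the claimed bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We use Moreau's smoothing \cite{moreau} at a sequence of scales, an idea akin to the interpolation norms of \cite{dfjp}. For $\lambda>0$ put
\[
\Psi_\lambda(x)=\max_{u\in K}\Big\{\ip ux-\frac{\|u\|^2}{2\lambda}\Big\}.
\]
Since $\|u\|\le1$ and $\ip uw-\|u\|^2/(2\lambda)\le\lambda\|w\|^2/2$,
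\begin{equation}
\nH x\le\Psi_\lambda(x)+\frac1{2\lambda},
\qquad
\Psi_\lambda(x+w)\le\nH x+\frac\lambda2\|w\|^2 .
\label{eq:psi}
\end{equation}
The maximizer $u$ is the projection of $\lambda x$ onto $K$. Write $v=u/\lambda$. The projection inequality says that $\ip{\tilde u-u}{x-v}\le0$ for all $\tilde u\in K$. Hence
\begin{equation}
\nH{x-v}=\ip u{x-v}=\ip ux-\frac{\|u\|^2}{\lambda}\le\Psi_\lambda(x).
\label{eq:rest}
\end{equation}
If $u',v'$ correspond to another point $x'$, adding the two projection inequalities gives
\begin{equation}
\lambda\|v-v'\|^2\le\ip{u-u'}{x-x'} .
\label{eq:firm}
\end{equation}

Let $\cF_j$ be generated by the first $m+jn$ records, and fix $\lambda_0,\dots,\lambda_k>0$. Start with $g_0=\E[\theta\mid\cF_0]$. The Bayes risk is at most the minimax risk, so \eqref{eq:psi} gives $\E\Psi_{\lambda_0}(\theta-g_0)\le\lambda_0s_m^2/2$.

Given an $\cF_{j-1}$-measurable $g_{j-1}$, let $u,v$ correspond to $x=\theta-g_{j-1}$ at scale $\lambda_{j-1}$, and set
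\[
g_j=g_{j-1}+\E[v\mid\cF_j].
\]
Let $\theta'$ be a posterior draw given $\cF_j$, and let $u',v'$ correspond to $\theta'-g_{j-1}$. Conditionally on $\cF_{j-1}$, the pair $(\theta,\theta')$ is the exchangeable pair of \eqref{eq:b}, with $\Pi$ replaced by the current posterior, and $u\in K$ is a function of $\theta$ alone. By \eqref{eq:firm},
\begin{align*}
2\lambda_{j-1}\E\|v-\E[v\mid\cF_j]\|^2
&=\lambda_{j-1}\E\|v-v'\|^2\le\E\ip{u-u'}{\theta-\theta'}\\
&=2\,\E\ip{u}{\theta-\E[\theta'\mid\theta,\cF_{j-1}]}\le2b_n .
\end{align*}
Now $\theta-g_j=(x-v)+(v-\E[v\mid\cF_j])$. So \eqref{eq:psi} and \eqref{eq:rest} give
\[
\E\Psi_{\lambda_j}(\theta-g_j)\le\E\Psi_{\lambda_{j-1}}(\theta-g_{j-1})+\frac{\lambda_j}{2\lambda_{j-1}}\,b_n .
\]
Summing over $j$ and applying \eqref{eq:psi} once more, for any positive $s\ge s_m$ and $b\ge b_n$,
\[
\E\nH{\theta-g_k}\le\frac12\Big(\lambda_0s^2+\sum_{j=1}^k\frac{\lambda_j}{\lambda_{j-1}}\,b+\frac1{\lambda_k}\Big).
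\]
Take $c=(s^2b^k)^{1/(k+2)}$ and $\lambda_j=(c/s^2)(c/b)^j$. Each of the $k+2$ terms then equals $c$. Let $s\downarrow s_m$ and $b\downarrow b_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:posterior}, only the first inequality remains. For $S\subseteq\{1,\dots,N\}$ let $g_S=\E[\theta\mid Z_i,\,i\in S]$. Put
\[
g=2^{-N}\sum_Sg_S,\qquad e=g-\theta .
\]
Given $\theta$, the records are independent, so $e$ has an orthogonal Hoeffding decomposition $e=\sum_Te_T$. Here $e_T$ depends only on $\theta$ and $(Z_i)_{i\in T}$, and has mean zero in each of those records. Define
\[
e(\rho)=\sum_T\rho^{|T|}e_T,\qquad e_{\le L}(\rho)=\sum_{|T|\le L}\rho^{|T|}e_T .
\]

\emph{Step 1: the error is nearly of low degree.} This is a spectral form of the stabilizing effect of subsample averaging; compare \cite{soloff}. Take $S$ uniformly at random. Let $W_i=Z_i$ if $i\in S$, and let $W_i$ be a blank symbol $*$ otherwise. Given $\theta$, the vector $G=g_S-\theta$ is a function of the independent variables $W_i$, with Hoeffding components $G_T$.

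Consider the operator $(\mathcal A\psi)(z)=\frac12(\psi(z)+\psi(*))$. It preserves constants and means. If $\psi(W_1)$ has mean zero, then, given $\theta$,
\[
\E(\mathcal A\psi)(Z_1)^2=\tfrac14\Var\psi(Z_1)\le\tfrac14\E\psi(Z_1)^2\le\tfrac12\E\psi(W_1)^2 .
\]
Since $e=\mathcal A^{\otimes N}G$, we have $e_T=\mathcal A^{\otimes T}G_T$, and so $\E\|e_T\|^2\le2^{-|T|}\E\|G_T\|^2$. Also $\sum_T\E\|G_T\|^2=\E\|g_S-\theta\|^2\le\E\|\theta\|^2\le B^2$. By orthogonality,
\begin{equation}
\E\nH{e(\rho)-e_{\le L}(\rho)}\le B2^{-L/2}\le\delta/5
\qquad(0\le\rho\le1).
\label{eq:tail}
\end{equation}

\emph{Step 2: smoothing turns the error into a bias.} Let $t=\kappa/(4L^2)$ and $0\le\rho\le1-t$. Let $A$ contain each index independently with probability $1-\rho$, independently of $S$. Write $\E^A$ for integration over $(Z_i)_{i\in A}$, given $\theta$ and the other records. This operator fixes $e_T$ if $T\cap A=\emptyset$ and annihilates it otherwise. Therefore $e(\rho)$ is the average of $\E^A(g_S-\theta)$ over $(A,S)$.

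Fix $A,S$ with $|A\cap S|\ge n$, and choose $A_0\subseteq A\cap S$ of size $n$. Condition on the records in $S\setminus A_0$. Then $\E^{A_0}(g_S-\theta)$ is the bias in \eqref{eq:b}, with $\Pi$ replaced by the posterior given those records. By Jensen's inequality,
\[
\E\nH{\E^A(g_S-\theta)}\le\E\nH{\E^{A_0}(g_S-\theta)}\le b_n .
\]
For all other $A,S$, the left side is at most $1$, because $g_S$ and $\theta$ are densities.

The count $|A\cap S|$ is binomial with mean at least $Nt/2\ge2(n+2L)$. Chernoff's bound and $B\ge1$ give $\Prob(|A\cap S|<n)\le\exp(-(n+2L)/4)\le2^{-L/2}\le\delta/5$. Together with \eqref{eq:tail},
\begin{equation}
\E\nH{e_{\le L}(\rho)}\le b_n+2\delta/5\qquad(0\le\rho\le1-t).
\label{eq:smooth}
\end{equation}

\emph{Step 3: extrapolation to $\rho=1$.} We follow the method that Eskenazis and Ivanisvili \cite{eskenazis} use on the Hamming cube. Chebyshev's extremal inequality \cite[p.~235]{borwein} states that a real polynomial of degree at most $L$, bounded in absolute value by $1$ on $[-1,1]$, is bounded by $\cosh(L\operatorname{arccosh}x)$ at $x>1$. The affine map from $[0,1-t]$ onto $[-1,1]$ sends $1$ to $(1+t)/(1-t)=\cosh(2\artanh\sqrt t)$. The growth factor is therefore
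\[
\cosh\Big(2L\artanh\frac{\sqrt\kappa}{2L}\Big)\le\cosh(\sqrt\kappa\log3)\le1+\frac{2\kappa}3 ,
\]
by convexity of $\artanh$ on $[0,\frac12]$ and of $x\mapsto\cosh\sqrt x$.

Let $u\in K$ be any measurable function of $\theta$ and the records. Apply this bound to the real polynomial $\rho\mapsto\E\ip u{e_{\le L}(\rho)}$. By \eqref{eq:smooth} and \eqref{eq:tail},
\[
\E\ip ue\le\Big(1+\frac{2\kappa}3\Big)\Big(b_n+\frac{2\delta}5\Big)+\frac\delta5\le(1+\kappa)b_n+\delta .
\]
Since $\cH$ is countable, the supremum of the left side over such $u$ is $\E\nH e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
A fixed $h$ is flagged only if $P_nh-Ph>t$ or the estimator's uniform error exceeds $\rho$. Each event has probability at most $\alpha/2$, the first by Hoeffding's inequality. When the uniform error is at most $\rho$, every model that passes has $\Delta\le2\rho+t$.
\end{proof}

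\begin{proof}[Proof of Theorem~\ref{thm:floor}]
For the upper bound take $\alpha=0.05$. By Markov's inequality, Proposition~\ref{prop:audit} applies with any $\rho>40r_n$, and $t\le2/\sqrt n$.

For the lower bound, take an audit $\varphi$ meeting the definition of the floor at $\epsilon$, and let $\mathcal C(D)=\{h:\varphi(D,h)<\frac12\}$. Under any $P\in\cP$, a fixed $h$ lies outside $\mathcal C(D)$ with probability at most $0.1$. Call $D$ \emph{sound for $P$} if every $h\in\mathcal C(D)$ has $P_nh-Ph\le\epsilon$. The scenario that submits a violating model whenever one exists shows that $D$ is sound with probability at least $0.9$.

Consider a posterior leak $h=h_{P'}$ based on $J=\lceil3\log n\rceil$ blocks of $n$ records. Call a block \emph{typical} if $h$ lies in its set $\mathcal C$ and the block mean of $h$ is at least $P'h-2/\sqrt n$. Given $P'$, the blocks are independent samples from $P'$ and $h$ is fixed. Since $\Var h\le\frac14$, each is typical with probability at least $1-0.1-\frac1{16}>\frac56$. Given $P$, the blocks are independently sound for $P$, each with probability above $\frac56$.

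By Hoeffding's inequality, outside an event of probability $2\exp(-2J/9)\le2/\sqrt n$, more than half the blocks are typical and more than half are sound. Some block is then both, which gives $P'h-Ph\le\epsilon+2/\sqrt n$. Taking expectations and letting $\epsilon\downarrow f_n$,
\[
b_{Jn}\le f_n+4/\sqrt n .
\]
Apply Theorem~\ref{thm:main}(b) at sample size $Jn$, with $\kappa=1$ and $\delta=n^{-1/2}$. It gives $r_N\le2f_n+9/\sqrt n$ for $N\ge16L^2(Jn+2L)$. Both $L$ and $J$ are $O(\log(Bn))$.
\end{proof}

\section{Particular priors and sharpness}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
(a) The upper bound is immediate. For the lower bound fix any law $P_0$. Draw independent points $z_i^+,z_i^-\sim P_0$ for $i\le n$, and uniform signs $\sigma\in\{\pm\}^n$. Let the true law be $P_\sigma=n^{-1}\sum_i\delta_{z_i^{\sigma_i}}$, and generate $D$ from $n$ independent uniform indices $I$.

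Let $\sigma'$ equal $\sigma$ on the sampled indices and $-\sigma$ elsewhere. Then $(z,\sigma',I)$ has the law of $(z,\sigma,I)$ and produces the same $D$. Choose $h$, as a function of $(z,\sigma')$, to nearly maximize $(P_{\sigma'}-P_{-\sigma'})h$. The scenario $(P_{\sigma'},D,h)$ is honest, so $(P_\sigma,D,h)$ is invisible. Since $I$ is independent of $(z,\sigma')$,
\[
\E\Delta=\E(P_{\sigma'}-P_\sigma)h=(1-1/n)^n\,\E(P_{\sigma'}-P_{-\sigma'})h .
\]
The measures $P_{\pm\sigma'}$ are independent empirical laws of $P_0$. By Jensen's inequality their expected distance is at least $\E_{P_0}\nH{P_n-P_0}$. Finally $(1-1/n)^n\ge\frac14$.

(b) The construction exchanges signal and noise. Let $\psi=(\psi_1,\dots,\psi_d)$ be a bounded orthonormal basis of the span of $\{h-P_0h:h\in\cH\}$ in $L^2(P_0)$, and write $h-P_0h=c_h\cdot\psi$. The case $d=0$ is trivial. Draw $a\sim N(0,I_d)$ conditioned on $|a|\le\log n$. Let the true law $P_a$ have density $1+a\cdot\psi/\sqrt n$ with respect to $P_0$; it lies in $\cP$ for large $n$. Put $G=\sqrt n\,P_n\psi$. Since $P_a\psi=a/\sqrt n$,
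\[
a^*:=G-a=\sqrt n\,(P_n-P_a)\psi .
\]

Let $p_D$ be the posterior density of $a$. Set $a'=a^*$ with probability $\min\{1,p_D(a^*)/p_D(a)\}$, and $a'=a$ otherwise. Given $D$, the map $a\mapsto G-a$ is a volume-preserving involution, so this Metropolis step preserves $p_D$. Thus $(a',D)$ has exactly the law of $(a,D)$. Submitting a maximizer of $c_h\cdot a'$ is therefore invisible. On $\{a'=a^*\}$ this is the most inflated model.

Both $a$ and $a^*$ have bounded second moments, and $P_n\psi\psi^{\top}\to I_d$ in probability. Taylor expansion of the log-likelihood gives, uniformly for $x$ in bounded sets,
\[
\log p_D(x)=\mathrm{const}(D)+x\cdot(G-x)+o_{\Prob}(1).
\]
The middle term is the same at $x=a$ and $x=a^*$, so $\Prob(a'\ne a^*)\to0$.

Given $a'$, the model is fixed and $D\sim P_{a'}^n$, so an audit passes with probability at least $1-\alpha$. The event $\{\max_hc_h\cdot a'>t\sqrt n\}$ depends only on $a'$. On $\{a'=a^*\}$ it coincides with both $\{\Delta>t\}$ and $\{\nH{P_n-P_a}>t\}$. The inequality follows, with error at most $2\Prob(a'\ne a^*)$.
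\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
The estimator $\hat R\equiv\frac12$ gives $r_n\le c$. Divide $[0,1]$ into $M$ equal cells, and let the risk be $\frac12+c\sigma_j$ on cell $j$, with independent uniform signs. Obtain $\sigma'$ by reversing the signs of the cells that contain no record. Then $(\sigma',D)$ has the law of $(\sigma,D)$, so submitting the Bayes classifier of $\sigma'$ is invisible. Its expected inflation is $2c(1-1/M)^n$. Let $M\to\infty$ and use $\iota_n\le2r_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $\nH{P_\mu-P_{\mu'}}=\|\mu-\mu'\|_{L^1(Q)}$ and $\|\theta-\theta'\|=2\|\mu-\mu'\|_{L^2(Q)}$. An estimate of $\mu$ gives a plug-in $\hat R$ with the same error. Conversely, given $\hat R$, choose $\hat\mu$ from a countable dense subset of the prior to nearly minimize $\sup_h|\hat R(h)-P_{\hat\mu}h|$. By the triangle inequality this at most doubles the error, up to an arbitrarily small amount. Theorem~\ref{thm:main}(a) with $m=n$ and $k=1$ gives $\frac8{27}r_{2n}^3/s_n^2\le\iota_n\le2r_n$, which proves the last claim.
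\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $M$ be large, $n=\lceil2M\log(1/q)\rceil$ and $t=\lceil q^kM\rceil$. For $\omega\in\{\pm1\}^M$, a record from $P_\omega$ is of one of two equally likely types.
\begin{itemize}
\item An \emph{index record} has $X=j$ uniform on $\{1,\dots,M\}$ and $2y-1=\omega_j$.
\item A \emph{Gaussian record} has $X\sim N(0,I_M)$ and $\E[2y-1\mid X]=\gamma\sin(\omega\cdot X/\sqrt M)$.
\end{itemize}
Let $v$ range over the vectors with at most $t$ nonzero entries, each equal to $\pm t^{-1/2}$. Put $h_v=\frac12$ on index records and $h_v=\frac12+\frac12(2y-1)\sin(v\cdot X)$ on Gaussian records. This is the accuracy of a randomized classifier, and $h_{-v}=1-h_v$. A Gaussian integral gives
\[
P_\omega h_v=\tfrac12+\tfrac\gamma4\exp\big(-\tfrac{1+|v|^2}2\big)\sinh\big(\omega\cdot v/\sqrt M\big).
\]
Since $|v|\le1$, the mean value theorem yields
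\begin{equation}
\frac{\gamma}{4\mathrm e}\,\frac{|(\omega-\omega')\cdot v|}{\sqrt M}
\le|P_\omega h_v-P_{\omega'}h_v|
\le\frac\gamma4\,\frac{|(\omega-\omega')\cdot v|}{\sqrt M}.
\label{eq:lip}
\end{equation}

\emph{Invisible inflation.} Couple an invisible scenario, with parameter $\omega$, to its honest counterpart, with parameter $\omega'$, so that they share $(D,h_v)$. Then $\omega$ and $\omega'$ agree on every index seen in $D$. By honesty, the set of unseen indices is independent of $v$. Each index is unseen with probability $(1-\frac1{2M})^n\le q$. For large $M$, \eqref{eq:lip} gives
\[
\E\Delta=\E(P_{\omega'}-P_\omega)h_v\le\frac\gamma4\cdot\frac{2tq}{\sqrt{tM}}\le\gamma q^{1+k/2}.
\]

\emph{Estimation.} Draw $\omega$ uniformly, observe $kn$ records, and let $\omega'$ be a posterior draw. Let $J$ count the coordinates on which they differ, and let $V\ge J$ count the unseen indices. We have $\E V/M\to q^k$. The unseen indicators are negatively correlated, so $\Var V\le M$. Hence $\E(V-t)_+=o(M)$.

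Condition on $j$ being unseen and on the other coordinates of $\omega$. The two values of $\omega_j$ then affect only the Gaussian records. They change the risk by at most $\gamma|X_j|/\sqrt M$, and these risks lie in $[\frac14,\frac34]$. Bounding Bernoulli relative entropy by $\chi^2$ divergence, the relative entropy between the two laws of the data is at most
\[
\frac{16}3\cdot\frac{\gamma^2kn}M\le16\gamma^2k\log(1/q)=\frac12 .
\]
By Pinsker's inequality, any guess of $\omega_j$, including $\omega'_j$, is wrong with conditional probability at least $\frac14$. Thus $\E J\ge\E V/4$, and
\[
\E\min(J,t)\ge\E J-\E(V-t)_+\ge(\tfrac14-o(1))\,q^kM .
\]
Take $v=\omega/\sqrt t$ on $\min(J,t)$ of the differing coordinates, and zero elsewhere. The triangle inequality, exchangeability and \eqref{eq:lip} give
\[
2r_{kn}\ge\E\nH{P_\omega-P_{\omega'}}
\ge\frac\gamma{2\mathrm e}\cdot\frac{\E\min(J,t)}{\sqrt{tM}}
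\ge\Big(\frac1{8\mathrm e}-o(1)\Big)\gamma q^{k/2}.
\]
Since $16\mathrm e<50$, the claim holds for large $M$.
\end{proof}

\paragraph{Why boundedness is needed.}
For $\omega\in\{0,1\}^M$, let a record be $\omega$ with each coordinate independently replaced by $\frac12$ with probability $\frac12$. Let $\cH$ consist of the coordinates $h_j$ and their reversals, so that $P_\omega h_j=\frac14+\frac12\omega_j$. Couple an invisible scenario to an honest one as above. The submitted coordinate is erased in all $n$ records with probability $2^{-n}$, and otherwise the two parameters agree on it. Hence $\iota_n\le2^{-n}$.

For fixed $N$ and $M\to\infty$, with probability tending to one some coordinate is erased in all $N$ records. Under uniform $\omega$, every estimate of its score then has conditional expected error at least $\frac14$. Hence $r_N\ge\frac14-o(1)$.

\end{document}
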